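# Single-Loop Single-Timescale Natural Actor-Critic Attains the Minimax Rate for Every Margin Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Natural actor-critic (NAC) is commonly run with one transition per iteration and proportional step sizes. For this form, with a linear critic and a running Fisher estimate, earlier work gives a global sample complexity of $O(\epsilon^{-4})$. Recent analyses of related methods reach $\epsilon^{-2}$. We show that a single-loop single-timescale NAC goes beyond $\epsilon^{-2}$ by adapting to the action gaps of the problem. If the states with a positive action gap at most $x$ have mass $O(x^q)$, the last iterate is $\epsilon$-optimal, up to approximation error, after $O(\epsilon^{-2/(1+q)})$ transitions of one Markovian trajectory. The case $q=0$ holds in every MDP, and the algorithm does not know $q$. The error floor also improves with $q$. The result covers general smooth policies and continuous state spaces, and a matching lower bound holds for every $q$.

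## 1 Introduction

An actor-critic method improves a policy while a critic learns its value function. NAC preconditions the actor's step with an inverse Fisher matrix (Kakade, 2001). In the single-loop single-timescale form, the actor, the critic and the Fisher estimate all move at comparable speeds, so none of them can be analyzed as if the others had converged.

The paper *Finite Sample Analysis for Single-Loop Single-Timescale Natural Actor-Critic Algorithm*, cited here as [S], studies this form. Its main theorem bounds the average suboptimality by

$$O(\delta^2+\delta'+T^{-1/4}),$$

where $\delta$ and $\delta'$ are the approximation errors of the critic and the actor. The best general rate obtained since for related methods is $T^{-1/2}$.

Value-based methods can do better. An error in the value function changes the greedy action only where two actions are nearly tied. When near-ties are rare, the policy converges faster than the value estimate (Farahmand, 2011; Hu et al., 2021).

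It is not evident that single-timescale NAC shares this property. With step sizes of order $T^{-1/2}$, its critic and Fisher estimate fluctuate at scale $T^{-1/4}$. Its parameter must also keep moving in order to suppress suboptimal actions, so the quantities being tracked need not settle. We show that the fluctuations cancel in the actor's log-probabilities. We also show that a corrected Fisher estimate lags only as much as the action probabilities move.

### 1.1 Contribution

- **A pointwise description of the actor.** The normalized log-probabilities of the last iterate estimate the optimal advantage function at rate $T^{-1/2}$, with sub-Gaussian tails (Theorem 1).
- **Faster global convergence and a smaller floor.** With margin exponent $q$ and actor error measured in $L^p$, the last iterate has suboptimality
$$O\big(\delta^{1+q}+\delta'^{\,p(1+q)/(p+q)}+T^{-(1+q)/2}\big)$$
(Theorem 2). For $q=1$ and $p=2$ this is $O(\delta^2+\delta'^{4/3}+T^{-1})$. With no margin condition and no approximation error, the rate is $o(T^{-1/2})$ on every fixed instance.
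- **Lower bounds.** No algorithm has a better dependence on $T$, for any $q$ (Theorem 3). The algorithm of [S] with fixed damping cannot beat $T^{-1/2}$ even when the gaps are large (Proposition 1).

## 2 Related Work

Xu et al. (2020) obtained $\tilde O(\epsilon^{-3})$ for double-loop NAC. Mondal & Aggarwal (2024) obtained $O(\epsilon^{-2})$ for natural policy gradient (NPG) with a non-degenerate Fisher matrix. Naskar et al. (2026) showed that uniform non-degeneracy, together with transferred compatibility, already places every policy within the error floor. They instead fit the update under exploratory action weights and obtain $\tilde O(\epsilon^{-2})$. We use such weights and a centered version of their conditioning assumption.

For single-loop methods, Olshevsky & Gharesifard (2022) proved convergence to stationary points by a small-gain argument. Luo & Li (2022) treated a decentralized single-timescale NAC. Wang et al. (2024) proved $\tilde O(\epsilon^{-3})$ for NAC with compatible features. In tabular problems, Kumar et al. (2026) and Hamza & Chen (2026) reached $\epsilon^{-2}$, the latter up to logarithms and under weaker exploration conditions than ours.

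Margin conditions come from classification, and our passage from pointwise error to suboptimality follows Audibert & Tsybakov (2007). Farahmand (2011) and Hu et al. (2021) applied the idea to greedy policies, and Wang, Blanchet & Glynn (2026) extended it to continuous actions. Gap-dependent convergence is known for exact tabular NPG (Khodadadian et al., 2021) and for tabular mirror descent with a generative model (Li et al., 2022). We know of no earlier margin-adaptive rate for a single-loop actor-critic method.

| setting | paper | policies | sample complexity |
|---|---|---|---|
| double-loop NAC | Xu et al. (2020) | smooth | $\tilde O(\epsilon^{-3})$ |
| NPG | Naskar et al. (2026) | smooth | $\tilde O(\epsilon^{-2})$ |
| single-loop NAC | Wang et al. (2024) | smooth | $\tilde O(\epsilon^{-3})$ |
| single-timescale | [S] | smooth | $O(\epsilon^{-4})$ |
| | Kumar et al. (2026) | tabular | $O(\epsilon^{-2})$ |
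| | Hamza & Chen (2026) | tabular | $\tilde O(\epsilon^{-2})$ |
| | **this work**, margin exponent $q\ge0$ | smooth | $\Theta(\epsilon^{-2/(1+q)})$ |

Table 1: Samples needed for global optimality, up to approximation error. Assumptions differ between rows.

## 3 Preliminaries

We consider an MDP with a measurable state space $\mathcal S$, a finite action set $\mathcal A$, kernel $P$, rewards $r(s,a)\in[0,1]$, discount $\gamma\in(0,1)$ and initial law $\rho$. We write $\mu f=\int f\,d\mu$.

The policy $\pi_\theta$, $\theta\in\mathbb R^{d'}$, has value functions $V_\theta,Q_\theta$, advantage $A_\theta=Q_\theta-V_\theta$ and score $\psi_\theta=\nabla_\theta\log\pi_\theta$. Let $\pi^*$ be a deterministic optimal policy, with value functions $V_*,Q_*$. Put $V(\theta)=\rho V_\theta$ and $V^*=\rho V_*$. The **action gap** is

$$g(s,a)=V_*(s)-Q_*(s,a)\ge0.$$

Telescoping $V_*$ along a trajectory of any policy $\pi$ gives

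$$V^*-V^\pi=\mathbb E_{\rho,\pi}\sum_{k\ge0}\gamma^k g(s_k,a_k).\tag{1}$$

Fix $\eta_0\in[0,1]$ and $\eta\in(0,1]$, and define

$$\tilde\pi_\theta=(1-\eta_0)\pi_\theta+\frac{\eta_0}{|\mathcal A|},\qquad \nu_\theta=(1-\eta)\pi_\theta+\frac{\eta}{|\mathcal A|}.$$

The agent acts with $\tilde\pi_\theta$, so $\eta_0=0$ is on-policy sampling as in [S]. Let $P_\theta$ be the resulting state kernel and $\mu_\theta$ its stationary law. The weights $\nu_\theta$ are used only in computation.

The critic approximates $Q_\theta$ by $\phi^\top\omega$. Draw $s\sim\mu_\theta$, $a\sim\tilde\pi_\theta(\cdot|s)$, $s'\sim P(\cdot|s,a)$ and $a'\sim\pi_\theta(\cdot|s')$. With $\phi=\phi(s,a)$ and $\phi'=\phi(s',a')$, the TD fixed point is

$$\omega_\theta=G_\theta^{-1}b_\theta,\qquad G_\theta=\mathbb E[\phi(\phi-\gamma\phi')^\top],\qquad b_\theta=\mathbb E[r\phi].$$

For the actor, let $\bar\psi_\theta(s,a)=\psi_\theta(s,a)-\sum_b\nu_\theta(b|s)\psi_\theta(s,b)$ and

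$$m_\theta(s)=\sum_a\nu_\theta(a|s)\big(\bar\psi_\theta\bar\psi_\theta^\top,\ \bar\psi_\theta\phi^\top\big)(s,a),\qquad (F(\theta),B(\theta))=\mu_\theta m_\theta .$$

At $\eta=0$, $F(\theta)$ would be the usual Fisher matrix. Let $h(x)=1/\max\{x,\lambda\}$, applied to symmetric matrices through their eigenvalues. Let $\mathrm{Proj}_R$ be the projection onto the ball of radius $R$ about the origin.

---

**Algorithm 1** Single-loop single-timescale NAC with a corrected Fisher estimate

1. Choose $\theta_0,s_0$. Set $\omega_0=0$ and $M_0=(F_0,B_0)=0$. For $t=0,1,\dots$ perform steps 2–5.
2. Sample $a_t\sim\tilde\pi_{\theta_t}(\cdot|s_t)$, $s_{t+1}\sim P(\cdot|s_t,a_t)$ and $a'_t\sim\pi_{\theta_t}(\cdot|s_{t+1})$.
3. Actor: $\theta_{t+1}=\theta_t+\beta_t\,h(F_t)B_t\omega_t$.
4. Fisher estimate, with $M_t=(F_t,B_t)$:
$$M_{t+1}=(1-\alpha_t)M_t+\alpha_t m_{\theta_t}(s_t)+\big[m_{\theta_{t+1}}(s_t)-m_{\theta_t}(s_t)\big].$$
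5. Critic: $\omega_{t+1}=\mathrm{Proj}_R[\omega_t+\alpha_t\hat\ell_t]$, where
$$\hat\ell_t=\big(r(s_t,a_t)+\gamma\phi(s_{t+1},a_t')^\top\omega_t-\phi(s_t,a_t)^\top\omega_t\big)\phi(s_t,a_t).$$

---

**Remark 1.** The critic is that of [S]. The actor differs in four ways. It uses the weights $\nu_\theta$, averages $B$ along with $F$, clips eigenvalues instead of adding $\lambda I$, and includes the bracketed correction in step 4. This correction is the recursive momentum of Cutkosky & Orabona (2019), which Kumar et al. (2026) apply to a tabular critic. Each iteration uses one transition, with no resets and no stored samples.

## 4 Main Results

### 4.1 Assumptions

All conditions hold uniformly in $\theta$.

**Assumption 1** (Mixing). For some $C_0$ and $\varrho\in(0,1)$, $\sup_s\|P_\theta^k(s,\cdot)-\mu_\theta\|_1\le C_0\varrho^k$ for all $k\ge0$.

**Assumption 2** (Smooth policy). The function $\log\pi_\theta$ is twice continuously differentiable, with $\|\psi_\theta\|\le K_1$ and $\|\nabla^2\log\pi_\theta\|\le K_2$. Initially, $\pi_{\theta_0}(a|s)\ge p_0>0$.

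**Assumption 3** (Features). $\|\phi(s,a)\|\le1$.

**Assumption 4** (Approximation). Let $\|\cdot\|_{\theta,p}$ be the norm of $L^p(\mu_\theta\otimes\nu_\theta)$. For some $p\in[1,\infty)$ and $\delta,\delta'\ge0$,
$$\|Q_\theta-\phi^\top\omega_\theta\|_{\theta,1}\le\delta,\qquad \min_w\|A_\theta-\psi_\theta^\top w\|_{\theta,p}\le\delta'.$$

**Assumption 5** (Exploration). For some $\lambda_c\in(0,1]$, $x^\top G_\theta x\ge\lambda_c\|x\|^2$ for all $x$.

These correspond to the five assumptions and the actor error of [S], whose proof uses $p=2$. We weight actions by $\nu_\theta$ rather than $\pi_\theta$. The two choices are equivalent up to constants when the policies are bounded below. Otherwise ours also asks for accuracy on rarely played actions.

**Assumption 6** (State coverage). There are a state law $\bar\mu$ and $D\ge1$ with $\rho\le D\bar\mu$, $P(\cdot|s,a)\le D\bar\mu$ and $\bar\mu\le D\mu_\theta$.

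**Assumption 7** (Conditioning). Every nonzero eigenvalue of $F(\theta)$ is at least $\lambda_F>0$.

These two are not listed in [S]. They replace two conditions used in its Appendix A.6: a bounded density ratio against the optimal policy, and an $O(\lambda)$ bound on the damping bias. For finite $\mathcal S$, Assumption 6 holds whenever $\inf_{\theta,s}\mu_\theta(s)>0$. Assumption 7 allows the on-policy Fisher matrix to tend to zero.

**Remark 2.** All seven assumptions hold with $\delta=\delta'=0$ in the following standard setting:

- every $Q_\theta$ is linear in $\phi$, $\pi_\theta\propto e^{\phi^\top\theta}$, and $0<\eta_0\le1-\gamma$;
- the transition densities with respect to $\bar\mu=\rho$ are bounded above and away from zero;
- the features satisfy Assumption 3 and are linearly independent in $L^2(\bar\mu\otimes\mathrm{Unif})$.

Doeblin's condition gives Assumption 1. Since $\pi_\theta\le\tilde\pi_\theta/\gamma$, Cauchy–Schwarz gives $x^\top G_\theta x\ge(1-\sqrt\gamma)\,\mathbb E(\phi^\top x)^2$, hence Assumption 5. Finally, $F(\theta)$ lies between $\eta/D$ and $D|\mathcal A|$ times the fixed matrix $\bar\mu\,\mathrm{Cov}_{\mathrm{Unif}}(\phi)$, which gives Assumption 7.

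**Definition 1** (Margin). The MDP has margin exponent $q\ge0$ if, for some $C_g$ and all $x>0$,
$$\sum_a\bar\mu\{s:0<g(s,a)\le x\}\le C_gx^q.$$

Every MDP has exponent $0$. Exponent $1$ holds if each difference $Q_*(\cdot,a)-Q_*(\cdot,a')$ is identically zero or has a bounded density under $\bar\mu$.

### 4.2 Finite-Time Convergence

Fix $R\ge1+1/\lambda_c$, $0<\lambda\le\lambda_F/2$ and $0<c_1\le\lambda_c/18$. Take $\beta_t=\kappa\alpha_t$, with either $\alpha_t=c_1/\sqrt T$ or $\alpha_t=c_1/\sqrt{t+1}$. Define

$$\tau=\sum_{t<T}\beta_t,\qquad \sigma=1+\sum_{t<T}\alpha_t^2,\qquad \varepsilon_T=\sigma/\tau.$$

Thus $\varepsilon_T=O(T^{-1/2})$ for the first schedule and $O(T^{-1/2}\log(T+1))$ for the second. The sub-Gaussian norm is $\|X\|_{\rm sg}=\inf\{c>0:\mathbb Ee^{X^2/c^2}\le2\}$. Constants may depend on the problem and algorithm parameters, but not on $T$, $\delta$, $\delta'$ or the state.

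**Theorem 1.** *Under Assumptions 1–7 there is $\kappa_0>0$, independent of $T,p,q,\delta,\delta'$, such that the following holds for each fixed $\kappa\in(0,\kappa_0]$. For every state $s$,*

$$\max_a\Big|\frac1\tau\log\pi_{\theta_T}(a|s)+g(s,a)\Big|\le X(s)+Y(s)+C(\delta+\delta'),$$

*where $X,Y\ge0$ are random functions with $\sup_s\|X(s)\|_{\rm sg}\le C\varepsilon_T$ and, on every sample path, $\|Y\|_{L^p(\bar\mu)}\le C\delta'$.*

The critic error is assumed small only in $L^1$, yet it enters this bound uniformly over states. This is what allows the margin to reduce its effect.

**Theorem 2.** *In the setting of Theorem 1, let $\mathcal G(x)=\sum_a\int g(s,a)e^{-g(s,a)/x}\,\bar\mu(ds)$. There is $C_3\ge1$ such that, for every $x\ge C_3(\varepsilon_T+\delta+\delta')$,*

$$V^*-\mathbb EV(\theta_T)\le C\big(\mathcal G(x)+x^{1-p}\delta'^{\,p}\big).\tag{2}$$

*In particular, for every margin exponent $q\ge0$ of the MDP,*

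$$V^*-\mathbb EV(\theta_T)\le O\Big(\delta^{1+q}+\delta'^{\,\frac{p(1+q)}{p+q}}+\varepsilon_T^{1+q}\Big).\tag{3}$$

*If $\delta=\delta'=0$, the left side is $o(\varepsilon_T)$ on every fixed instance, with no margin condition.*

The first schedule gives sample complexity $O(\epsilon^{-2/(1+q)})$ with no logarithmic factor. The second is the schedule of [S] and does not depend on $T$, so (3) also bounds the average over the last half of the iterates. With that schedule and $\delta=\delta'=0$, the total $\sum_{t\le T}(V^*-\mathbb EV(\theta_t))$ is $O(\log^3T)$ for $q=1$ and bounded for $q>1$.

At $q=0$ our floor is $\delta+\delta'$, whereas [S] states $\delta^2+\delta'$. The last step of the proof in [S] takes the square root of an $O(\delta^2+T^{-1/2})$ quantity, so that argument also yields $\delta$. Theorem 2 establishes the $\delta^2$ floor when $q\ge1$.

**Theorem 3.** *Fix $\gamma,\eta,p,q$ and take $\eta_0=0$. There are $c>0$ and fixed values of the constants in Assumptions 1–3, 5–7 and Definition 1 with the following property. Let $T\ge1$ and $\bar\delta\in[0,1]$. Consider any learner that observes $T$ transitions, even from state-action pairs of its choice, and outputs a stationary policy $\hat\pi$. Then some finite MDP with these constants and with $\delta,\delta'\le\bar\delta$ has*

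$$V^*-\mathbb EV^{\hat\pi}\ge c\Big(\bar\delta^{\,\frac{p(1+q)}{p+q}}+T^{-\frac{1+q}2}\Big).$$

Since $\bar\delta^{1+q}\le\bar\delta^{p(1+q)/(p+q)}$, bound (3) with the first schedule is minimax optimal on this class up to a constant factor. The case $q=0$ shows that a uniform rate faster than $T^{-1/2}$ requires some condition beyond Assumptions 1–7.

**Proposition 1.** *There is an MDP satisfying Assumptions 1–7 with $\delta=\delta'=0$, and having every margin exponent, on which Algorithm 1 of [S] has $V^*-\mathbb EV(\theta_T)\ge c/\sqrt T$. This holds for any fixed damping $\lambda>0$, any $F_0\succeq0$ and any $\beta_t=O(t^{-1/2})$.*

## 5 Proof Sketch

Complete proofs are in the appendices. Stack the critic and the Fisher estimate:

$$y_t=(\omega_t,M_t),\qquad y(\theta)=(\omega_\theta,\mu_\theta m_\theta),\qquad z_t=y_t-y(\theta_t).$$

Matrix components carry the Frobenius inner product. With $U(\omega,F,B)=h(F)B\omega$, the actual direction is $u_t=U(y_t)$ and the ideal direction is $u(\theta)=U(y(\theta))$. Define

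$$|u|_\theta=\int\sum_a\pi_\theta(a|s)\,|\psi_\theta(s,a)^\top u|\,\mu_\theta(ds),\qquad v_t=|u(\theta_t)|_{\theta_t},\qquad S=\sum_{t<T}\beta_tv_t.$$

The quantity $v_t$ is the speed of the action probabilities along the ideal direction. It can be small while $\|u(\theta_t)\|$ is large.

In the lemmas, $\kappa\le1$ is below a constant threshold and **all constants are independent of $\kappa$**. The symbol $\mathcal N$ denotes a nonnegative random variable with $\|\mathcal N\|_{\rm sg}\le C\sigma$. It may change from line to line. Sums over $t$ run over $0\le t<T$.

### 5.1 Analysis of Critic and Fisher Updates

**Lemma 1.** $\sum_t\alpha_t\|z_t\|^2\le\mathcal N+CS$.

Applying Cauchy–Schwarz to a bound of this kind is what produces the rate $T^{-1/4}$. The actor needs only signed sums of the errors, and these obey the same bound as the squares.

**Lemma 2.** *If $c(\theta)$ is bounded and Lipschitz, then $\big|\sum_t\alpha_t\langle c(\theta_t),z_t\rangle\big|\le\mathcal N+CS$. The constants depend on $c$ only through its bound and Lipschitz constant.*

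This is the cancellation behind iterate averaging (Polyak & Juditsky, 1992). Here the weights $c(\theta_t)$ move on the same timescale as the errors, so summation by parts is not enough. We solve an adjoint equation along the ideal actor dynamics instead.

### 5.2 Analysis of Actor Update

**Lemma 3.** *There is a random function $N\ge0$ with $\sup_s\|N(s)\|_{\rm sg}\le C\sigma$ such that, for all $s,a$,*
$$\Big|\log\pi_{\theta_T}(a|s)-\sum_t\beta_t\psi_{\theta_t}(s,a)^\top u(\theta_t)\Big|\le N(s)+C_2\kappa S.$$

**Lemma 4.** *There are functions $e_\theta\ge0$ with $\|e_\theta\|_{L^p(\bar\mu)}\le C\delta'$ such that, for all $s,a$,*
$$|\psi_\theta(s,a)^\top u(\theta)-A_\theta(s,a)|\le C_1(\delta+\delta')+e_\theta(s).$$
*Moreover, $|u(\theta)|_\theta\le2D\,\bar\mu(V_*-V_\theta)+C(\delta+\delta')$.*

### 5.3 Interconnected Iteration System Analysis

The log-probability of an optimal action is at most zero. As in the NPG regret argument of Agarwal et al. (2021), Lemmas 3 and 4 then bound the cumulative suboptimality by $C\kappa S$ plus noise and approximation terms. Lemma 4 also bounds $S$ by the cumulative suboptimality. For a small constant $\kappa$ this loop closes, in the manner of Olshevsky & Gharesifard (2022). Substituting back at the other actions gives Theorem 1, and integrating against the gaps gives Theorem 2.

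## 6 Conclusion

A single-loop single-timescale NAC with a linear critic and a general smooth actor has last-iterate sample complexity $O(\epsilon^{-2/(1+q)})$ on one trajectory. The rate is optimal for every margin exponent, and one tuning serves all exponents.

**Future Work.** We have not optimized the dependence on the horizon or on the coverage and conditioning constants, and the tuning requires bounds on these constants. Our lower bound controls $\delta$ and $\delta'$ jointly and does not show that $\delta^{1+q}$ is necessary on its own. Removing Assumption 7 and treating continuous actions remain open here.

## A Proof of Main Results

Write $\mu_t=\mu_{\theta_t}$ and $P_t=P_{\theta_t}$. Kernels carry the norm $\sup_s\|\cdot\|_1$. Both schedules are non-increasing and satisfy $\alpha_t\le c_1$ and $\alpha_t-\alpha_{t+1}\le\alpha_t^2/c_1$. In A.1–A.4, every $O(\cdot)$ bound holds on every sample path.

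### A.1 Reformulating NAC and Properties of Updates

Call a map of $\theta$ *regular* if it is bounded and has a bounded Lipschitz derivative. Write $\partial_u$ for the derivative in direction $u$, and let $\Pi_\theta^{(k)}=P_\theta^k-\mu_\theta$. By Assumptions 2 and 3, $m_\theta(s)$ is bounded and Lipschitz in $\theta$, uniformly in $s$.

**Lemma 5.** *The maps $\mu_\theta$ and $\omega_\theta$ are regular, and*
$$\|\Pi_{\theta'}^{(k)}-\Pi_\theta^{(k)}\|\le C(k+1)\varrho^k\|\theta'-\theta\|.\tag{4}$$
*The linear operator $L(\theta)u=(\partial_u\omega_\theta,\ (\partial_u\mu_\theta)m_\theta)$ is bounded and Lipschitz in $\theta$, and $\|L(\theta)u\|\le C|u|_\theta$.*

*Proof.* We have $\sum_a\|\nabla\pi_\theta\|\le K_1$ and $\sum_a\|\nabla^2\pi_\theta\|\le K_1^2+K_2$. Hence $\pi_\theta$, $\tilde\pi_\theta$ and $P_\theta$ are regular.

The kernel $Z_\theta=\sum_{k\ge0}\Pi_\theta^{(k)}$ is bounded and satisfies $(I-P_\theta)Z_\theta=I-\mu_\theta$. Therefore
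$$\mu_{\theta'}-\mu_\theta=\mu_{\theta'}(P_{\theta'}-P_\theta)Z_\theta,$$
so $\mu_\theta$ is Lipschitz. For $k\ge1$ we have $\Pi_\theta^{(k)}=(P_\theta-\mu_\theta)^k$, and telescoping the difference of two such powers gives (4). Thus $Z_\theta$ is Lipschitz.

The displayed identity now gives $\partial_u\mu_\theta=\mu_\theta(\partial_uP_\theta)Z_\theta$, so $\mu_\theta$ is regular. Since $\partial_u\pi_\theta=\pi_\theta\psi_\theta^\top u$, also $\|\partial_u\mu_\theta\|_1\le C|u|_\theta$.

The law of $(s,a,s',a')$ is the product of $\mu_\theta$, $\tilde\pi_\theta$, $P$ and $\pi_\theta$, so it is regular. Both $s$ and $s'$ have law $\mu_\theta$. The product rule therefore bounds its derivative by $\|\partial_u\mu_\theta\|_1+2|u|_\theta$. Hence $G_\theta$ and $b_\theta$ are regular, with derivatives $O(|u|_\theta)$. The same holds for $\omega_\theta$, because $\|G_\theta^{-1}\|\le1/\lambda_c$. The claims about $L$ follow. ∎

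**Lemma 6.** *The map $U$ is Lipschitz on bounded sets, and $u(\theta)=F(\theta)^\dagger B(\theta)\omega_\theta$ is bounded and Lipschitz. There is a bounded Lipschitz family of linear maps $J(\theta)$ such that, for $z$ in any fixed bounded set,*
$$U(y(\theta)+z)=u(\theta)+J(\theta)z+O(\|z\|^2).\tag{5}$$

*Proof.* Let symmetric $F,F'$ have orthonormal eigenpairs $(x_i,w_i)$ and $(x'_j,w'_j)$. Then
$$\|h(F)-h(F')\|^2=\sum_{i,j}(h(x_i)-h(x_j'))^2(w_i^\top w_j')^2\le\lambda^{-4}\|F-F'\|^2.$$
Since $\|h(F)\|_{\rm op}\le1/\lambda$, the Lipschitz claims follow.

If $F(\theta)x=0$, then $\bar\psi_\theta^\top x=0$ almost surely, so $x^\top B(\theta)=0$. Thus $B(\theta)\omega_\theta$ lies in the range of $F(\theta)$, where $h(F(\theta))$ acts as the pseudoinverse.

The spectrum of $F(\theta)$ lies in $\{0\}\cup[2\lambda,4K_1^2]$. The closed $\lambda/2$-neighborhood of this set avoids the kink of $h$. Choose $\tilde h\in C_c^\infty(\mathbb R)$ equal to $h$ on that neighborhood.

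By Duhamel's formula, the first two derivatives of $F\mapsto e^{i\zeta F}$ are bounded by $|\zeta|$ and $\zeta^2$. Fourier inversion then shows that $F\mapsto\tilde h(F)$ has bounded first and second derivatives.

Let $\tilde U$ be $U$ with $\tilde h$ in place of $h$, and let $J(\theta)$ be its derivative at $y(\theta)$. For $\|z\|\le\lambda/2$, Weyl's inequality gives $U=\tilde U$ at $y(\theta)+z$, and (5) is Taylor's theorem. For $\|z\|>\lambda/2$, (5) follows from boundedness. ∎

**Lemma 7.** *We have $\|z_t\|,\|u_t\|\le C$ and $\|u_t-u(\theta_t)\|\le C\|z_t\|$. Each of $\theta_t,y_t,z_t,u_t$ changes by $O(\alpha_t)$ in step $t$.*

*Proof.* Let $K_m$ and $L_m$ be a bound and a Lipschitz constant for $m_\theta(s)$. If $\|M_t\|\le2K_m$, then $\|u_t\|\le2K_mR/\lambda$ and
$$\|M_{t+1}\|\le2K_m(1-\alpha_t)+\alpha_tK_m+2\kappa\alpha_tL_mK_mR/\lambda.$$
This is at most $2K_m$ when $\kappa\le\lambda/(2L_mR)$. Induction gives boundedness. The other claims follow from the updates and Lemmas 5 and 6. ∎

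Let $\ell_t(s)$ be the mean of $\hat\ell_t$ when $s_t=s$, with $\theta_t,\omega_t$ held fixed. It is bounded and Lipschitz in $(\theta_t,\omega_t)$, and $\mu_t\ell_t=-G_{\theta_t}(\omega_t-\omega_{\theta_t})$. Define

$$n_t=m_{\theta_{t+1}}-(1-\alpha_t)m_{\theta_t},\qquad \xi_t=\big(\alpha_t(\hat\ell_t-\mu_t\ell_t),\ n_t(s_t)-\mu_tn_t\big)=O(\alpha_t).$$

Let $\Gamma_0(\theta)=\mathrm{diag}(G_\theta,I)$, and let $\tilde z_{t+1}$ be the error before the critic's projection. The updates give exactly

$$\tilde z_{t+1}=(I-\alpha_t\Gamma_0(\theta_t))z_t+\xi_t-\big(\omega_{\theta_{t+1}}-\omega_{\theta_t},\ (\mu_{t+1}-\mu_t)m_{\theta_{t+1}}\big).$$

The correction in step 4 has removed the drift of $m_\theta$ itself. Only the drift of the sampling law remains. By Lemma 5,

$$\tilde z_{t+1}=(I-\alpha_t\Gamma_0(\theta_t))z_t+\xi_t-\beta_tL(\theta_t)u_t+O(\alpha_t^2).\tag{6}$$

### A.2 Analysis for Markovian Samples

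Let $\mathcal F_t$ be the history before $a_t$ is drawn. It determines $s_t$, $\theta_t$, $y_t$ and $\theta_{t+1}$.

**Lemma 8.** *Let $H_t$ be $\mathcal F_t$-measurable, with $\|H_t\|\le C$ and $\|H_{t+1}-H_t\|\le C\alpha_t$. Then $|\sum_t\langle H_t,\xi_t\rangle|\le\mathcal N$.*

*Proof.* We use the Poisson equation method (Benveniste et al., 1990). To avoid a third derivative of the policy, we combine it with the forecasts
$$\theta_{t,k}=\theta_t+(\beta_t+\dots+\beta_{t+k-1})u_t.$$
These satisfy $\theta_{t,0}=\theta_t$ and $\theta_{t,1}=\theta_{t+1}$. By Lemma 7,
$$\|\theta_{t+1,k}-\theta_{t,k+1}\|\le k\beta_t\|u_{t+1}-u_t\|\le Ck\alpha_t^2.$$

Write $H_t=(H_t^c,H_t^F)$ and define the $\mathcal F_t$-measurable functions
$$f_{t,k}(s)=\alpha_t\langle H_t,(\ell_t(s),m_{\theta_t}(s))\rangle+\langle H_t^F,\ m_{\theta_{t,k+1}}(s)-m_{\theta_{t,k}}(s)\rangle.$$
The Lipschitz bounds above give
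$$\|f_{t,k}\|_\infty\le C\alpha_t,\qquad\|f_{t+1,k}-f_{t,k+1}\|_\infty\le C(k+1)\alpha_t^2.\tag{7}$$
Moreover,
$$\langle H_t,\xi_t\rangle=f_{t,0}(s_t)-\mu_tf_{t,0}+\alpha_t\langle H_t^c,\hat\ell_t-\ell_t(s_t)\rangle.$$
The last term is a martingale difference of size $O(\alpha_t)$.

Put $\Phi_t=\sum_{k\ge0}\Pi_{\theta_t}^{(k)}f_{t,k}$ and $\Psi_t=\sum_{k\ge0}\Pi_{\theta_t}^{(k)}f_{t,k+1}$. Both are $O(\alpha_t)$, and $\Phi_t-P_t\Psi_t=f_{t,0}-\mu_tf_{t,0}$. Assumption 1, (4) and (7) give $\|\Phi_{t+1}-\Psi_t\|_\infty\le C\alpha_t^2$. Hence

$$\sum_t\big(f_{t,0}(s_t)-\mu_tf_{t,0}\big)=\Phi_0(s_0)-\Phi_T(s_T)+\sum_t(\Phi_{t+1}-\Psi_t)(s_{t+1})+\sum_t\big(\Psi_t(s_{t+1})-P_t\Psi_t(s_t)\big).$$

The last sum is a martingale with increments $O(\alpha_t)$, and the rest is $O(\sigma)$. By the Azuma–Hoeffding inequality, both martingales have sub-Gaussian norm $O(\sqrt\sigma)$, which is $O(\sigma)$. ∎

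### A.3 Analysis of Critic and Fisher Updates

**Proof of Lemma 1.** Since $\|\omega_\theta\|\le R-1$, the projection gives $\|z_{t+1}\|\le\|\tilde z_{t+1}\|$. We also have $\langle z,\Gamma_0z\rangle\ge\lambda_c\|z\|^2$ and, by Lemmas 5 and 7, $\|L(\theta_t)u_t\|\le C(v_t+\|z_t\|)$. Squaring (6) and using $\|z_t\|\le C$ yields

$$\|z_{t+1}\|^2\le\|z_t\|^2-(2\lambda_c-C\kappa)\alpha_t\|z_t\|^2+2\langle z_t,\xi_t\rangle+C\beta_tv_t+C\alpha_t^2.$$

Take $C\kappa\le\lambda_c$, sum over $t$, and apply Lemma 8 with $H_t=z_t$. ∎

**Proof of Lemma 2.** *Step 1: linearization.* The projection moves the critic by at most $C\alpha_t$. It acts only if $\|z_t\|+C\alpha_t\ge1$, again because $\|\omega_\theta\|\le R-1$. Therefore
$$\|z_{t+1}-\tilde z_{t+1}\|\le C\alpha_t(\|z_t\|+C\alpha_t)^2.$$
Set $\Gamma=\Gamma_0+\kappa LJ$. Substituting (5) into (6) and using Lemma 5 gives

$$z_{t+1}=(I-\alpha_t\Gamma(\theta_t))z_t+\xi_t+O(d_t),\qquad d_t:=\beta_tv_t+\alpha_t\|z_t\|^2+\alpha_t^2.\tag{8}$$

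The operator $\Gamma(\theta)$ is Lipschitz in $\theta$. Take $\kappa\sup\|LJ\|\le\lambda_c/2$. Then $\|\Gamma\|\le3$ and $\langle z,\Gamma z\rangle\ge\lambda_c\|z\|^2/2$. Since $\alpha_t\le\lambda_c/18$,
$$\|I-\alpha_t\Gamma\|\le(1-\lambda_c\alpha_t+9\alpha_t^2)^{1/2}\le1-\lambda_c\alpha_t/4.$$

*Step 2: the adjoint equation.* Define deterministic functions backward in time by $\Lambda_T\equiv0$ and

$$\Lambda_t(\theta)=\alpha_tc(\theta)+(I-\alpha_t\Gamma(\theta))^*\,\Lambda_{t+1}(\theta+\beta_tu(\theta)).\tag{9}$$

Backward induction gives $\sup\|\Lambda_t\|\le4\sup\|c\|/\lambda_c$. If $\kappa\,\mathrm{Lip}(u)\le\lambda_c/8$, then

$$\begin{aligned}\mathrm{Lip}(\Lambda_t)&\le C\alpha_t+(1-\lambda_c\alpha_t/4)(1+\beta_t\mathrm{Lip}(u))\,\mathrm{Lip}(\Lambda_{t+1})\\&\le C\alpha_t+(1-\lambda_c\alpha_t/8)\,\mathrm{Lip}(\Lambda_{t+1}).\end{aligned}$$

Hence $\mathrm{Lip}(\Lambda_t)\le C$, uniformly in $t$ and $T$.

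*Step 3: telescoping.* Let $H_t=\Lambda_{t+1}(\theta_t+\beta_tu(\theta_t))$ for $t<T$, and $H_T=0$. This sequence is adapted and bounded. By (9) and Lemma 7,
$$\|H_t-\Lambda_t(\theta_t)\|\le C\alpha_t,\qquad\|H_t-\Lambda_{t+1}(\theta_{t+1})\|\le C\beta_t\|z_t\|.$$
Thus Lemma 8 applies to $H_t$. Using $\|z_{t+1}\|\le\|z_t\|+C\alpha_t$, and then (8) and (9), we get

$$\begin{aligned}\langle\Lambda_{t+1}(\theta_{t+1}),z_{t+1}\rangle&=\langle H_t,z_{t+1}\rangle+O(d_t)\\&=\langle\Lambda_t(\theta_t),z_t\rangle-\alpha_t\langle c(\theta_t),z_t\rangle+\langle H_t,\xi_t\rangle+O(d_t).\end{aligned}$$

Sum over $t$. The boundary terms are $O(1)$, the noise is bounded by Lemma 8, and $\sum_td_t\le\mathcal N+CS$ by Lemma 1. ∎

### A.4 Analysis of Actor Update

**Proof of Lemma 3.** Fix $s,a$ and let $c(\theta)=J(\theta)^*\psi_\theta(s,a)$. This function is bounded and Lipschitz, uniformly in $s,a$. Taylor's theorem and (5) give

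$$\log\frac{\pi_{\theta_{t+1}}(a|s)}{\pi_{\theta_t}(a|s)}=\beta_t\psi_{\theta_t}(s,a)^\top u(\theta_t)+\kappa\alpha_t\langle c(\theta_t),z_t\rangle+O(\kappa\alpha_t\|z_t\|^2+\alpha_t^2).$$

Sum over $t$, apply Lemmas 1 and 2, and use $|\log\pi_{\theta_0}|\le\log(1/p_0)$. The absolute value in Lemma 3 is then at most $\mathcal N+C_2\kappa S$, with constants independent of $s,a$. Define $N(s)$ as the positive part of its maximum over $a$ minus $C_2\kappa S$. Since $\mathcal A$ is finite, $\|N(s)\|_{\rm sg}\le C\sigma$. ∎

**Proof of Lemma 4.** Let $w$ attain the minimum in Assumption 4. Suppose $F(\theta)x=0$. For $\mu_\theta$-almost every $s$, the number $\psi_\theta(s,a)^\top x$ does not depend on $a$. It has mean zero under $\pi_\theta$, so it vanishes. We may therefore take $w$ in the range of $F(\theta)$.

Under $\mu_\theta\otimes\nu_\theta$, the centered score is orthogonal to every function of the state. Hence
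$$B(\theta)\omega_\theta-F(\theta)w=\mathbb E\big[\bar\psi_\theta\{(\phi^\top\omega_\theta-Q_\theta)+(A_\theta-\psi_\theta^\top w)\}\big].$$
It follows that $\|u(\theta)-w\|\le2K_1(\delta+\delta')/\lambda_F$. Set $C_1=2K_1^2/\lambda_F$ and
$$e_\theta(s)=\big(\max_a|\psi_\theta^\top u(\theta)-A_\theta|(s,a)-C_1(\delta+\delta')\big)_+.$$
Then $e_\theta\le\max_a|\psi_\theta^\top w-A_\theta|$. Since $\bar\mu\le D\mu_\theta$ and $\nu_\theta\ge\eta/|\mathcal A|$, we obtain $\bar\mu(e_\theta^p)\le D|\mathcal A|\delta'^p/\eta$.

The advantage has mean zero under $\pi_\theta$ and is at most $V_*-V_\theta$. Thus $\sum_a\pi_\theta|A_\theta|\le2(V_*-V_\theta)$. Stationarity and Assumption 6 give $\mu_\theta\le D\bar\mu$. Integrating proves the last claim. ∎

### A.5 Attain Pointwise Convergence

**Proof of Theorem 1.** Define
$$\mathcal R=\sum_t\beta_t(V_*-V_{\theta_t}),\qquad \bar e=\frac1\tau\sum_t\beta_te_{\theta_t},\qquad W=N+C_2\kappa S+C_1\tau(\delta+\delta')+\tau\bar e.$$
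Minkowski's inequality gives $\|\bar e\|_{L^p(\bar\mu)}\le C\delta'$. The Bellman equations give
$$A_\theta(s,a)=-g(s,a)+(V_*-V_\theta)(s)-\gamma P(V_*-V_\theta)(s,a).$$
By Lemmas 3 and 4, for all $s,a$,

$$\big|\log\pi_{\theta_T}(a|s)+\tau g(s,a)-\mathcal R(s)+\gamma P\mathcal R(s,a)\big|\le W(s).\tag{10}$$

At $a=\pi^*(s)$ we have $g=0$ and $\log\pi_{\theta_T}\le0$. Hence $\mathcal R\le W+\gamma P^*\mathcal R$, where $P^*$ is the state kernel of $\pi^*$. The function $\mathcal R$ is bounded, and $(P^*)^k(s,\cdot)\le D\bar\mu$ for $k\ge1$. Iterating gives

$$0\le\mathcal R(s)\le W(s)+\frac{\gamma D}{1-\gamma}\bar\mu W,\qquad\bar\mu\mathcal R\le\frac D{1-\gamma}\bar\mu W.\tag{11}$$

The last claim of Lemma 4 now yields
$$S\le2D\,\bar\mu\mathcal R+C\tau(\delta+\delta')\le\frac{2D^2}{1-\gamma}\big(\bar\mu N+C_2\kappa S\big)+C\tau(\delta+\delta').$$

Let $\kappa_0$ be the minimum of the earlier thresholds and $(1-\gamma)/(4D^2C_2)$. Since $S$ is finite, we may absorb it and obtain $S\le C\bar\mu N+C\tau(\delta+\delta')$. Substituting into (10) and (11),

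$$|\log\pi_{\theta_T}(a|s)+\tau g(s,a)|\le2W(s)+C\bar\mu W\le2N(s)+C\bar\mu N+2\tau\bar e(s)+C\tau(\delta+\delta').$$

Jensen's inequality gives $\|\bar\mu N\|_{\rm sg}\le\sup_s\|N(s)\|_{\rm sg}$. Take $X=(2N+C\bar\mu N)/\tau$ and $Y=2\bar e$. ∎

### A.6 Attain Global Optimality Convergence

**Proof of Theorem 2.** Choose $C_3$ so that $\sup_s\|X(s)\|_{\rm sg}$, $1/\tau$ and the term $C(\delta+\delta')$ of Theorem 1 are all at most $x/4$. Fix $s,a$ and write $g=g(s,a)$.

Suppose $g>x$. Unless $X(s)\ge g/4$ or $Y(s)\ge g/4$, Theorem 1 gives $\pi_{\theta_T}(a|s)\le e^{-\tau g/4}\le e^{-g/x}$. For the two exceptional events,
$$\mathbb P(X(s)\ge g/4)\le2e^{-g^2/x^2}\le2e^{-g/x},\qquad g\,\mathbf 1\{Y(s)\ge g/4\}\le x^{1-p}(4Y(s))^p.$$
Consequently
$$g\,\mathbb E\pi_{\theta_T}(a|s)\le3ge^{-g/x}+x^{1-p}\,\mathbb E(4Y(s))^p.$$
This also holds for $g\le x$, since then $3e^{-g/x}\ge1$.

In (1), every $s_k$ has law at most $D\bar\mu$. Summing the last display over $a$ and integrating against $\bar\mu$ proves (2).

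Under Definition 1, split the positive gaps into the intervals $((j-1)x,jx]$. This gives
$$\mathcal G(x)\le\sum_{j\ge1}jx\,e^{1-j}C_g(jx)^q\le Cx^{1+q}.$$
If $\delta'>1$, then (3) is trivial. Otherwise take $x=C_3(\varepsilon_T+\delta+\delta'^{p/(p+q)})$. This choice is admissible and satisfies $\delta'^p\le x^{p+q}$. The right side of (2) is then $O(x^{1+q})$, which proves (3).

Finally, $(g/x)e^{-g/x}$ is at most $1$ and tends to $0$ as $x\to0$, for every $g\ge0$. Dominated convergence gives $\mathcal G(x)=o(x)$, which proves the last claim. ∎

## B Proof of Lower Bounds

**The instances.** A state is a pair $(i,j)$ with $j\in\{0,1\}$ and context $i\in\{0,1,2\}\cup I$. The reward is $j$, and the actions are $a=\pm1$.

Contexts $1$ and $2$ have probability $1/4$ each. A mass $w\le1/4$ is spread uniformly over the finite set $I$, and context $0$ has the rest. Context $i$ carries a vector $x_i\in\mathbb R^2$ with $\|x_i\|\le1$ and an effect $f_i\in[-\frac14,\frac14]$. We fix $x_0=0$, $x_1=(1,0)$, $x_2=(0,1)$ and $f_0=0$.

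The next context is drawn afresh. Independently, the next value of $j$ is Bernoulli with mean $\frac12+af_i$. Let $\rho=\bar\mu$ be the context law times the uniform law on $j$, and set
$$\phi=(1,j,ax_i)/\sqrt3,\qquad\pi_\theta(a|i,j)\propto e^{ax_i^\top\theta},\qquad\theta_0=0.$$

The structural assumptions hold with fixed constants:

- Assumptions 2 and 3 are immediate.
- Every transition law lies between $\bar\mu/2$ and $3\bar\mu/2$. This gives Assumptions 1 and 6.
- Since $\mathrm{Var}_{\nu_\theta}(a)\ge\eta$, the smallest eigenvalue of $F(\theta)$ is at least $\eta/4$. This gives Assumption 7.
- Stationarity and Cauchy–Schwarz give $x^\top G_\theta x\ge(1-\gamma)\mathbb E(\phi^\top x)^2$. The states $(0,0),(0,1),(1,0),(2,0)$ each have stationary mass at least $1/16$. Their features form a basis of $\mathbb R^4$ for each of the finitely many choices of actions. This gives Assumption 5.

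For every $\theta$, $Q_\theta((i,j),a)=j+\gamma af_i+\text{const}$, and $Q_*$ has the same form. The wrong action in context $i$ therefore has gap $2\gamma|f_i|$. If $f_i=x_i^\top\vartheta$ for all $i$, then $Q_\theta$ is linear in $\phi$ and $A_\theta=\gamma\psi_\theta^\top\vartheta$. In that case $\delta=\delta'=0$.

**Proof of Theorem 3.** For $\chi\in(0,\frac1{16}]$, take $w=\chi^q/4$, $|f_i|=\chi$ on $I$, and $f_1,f_2\ge\frac1{16}$. The sum in Definition 1 is $0$ for $x<2\gamma\chi$, at most $w$ for $x<\gamma/8$, and at most $1$ always. The margin condition thus holds with $C_g=(8/\gamma)^q$.

Let $\mathrm{err}$ be the probability that $\hat\pi$ takes the wrong action at a uniform state in $I\times\{0,1\}$. The $k=0$ term of (1) gives

$$V^*-V^{\hat\pi}\ge\tfrac\gamma2\chi^{1+q}\,\mathrm{err}.\tag{12}$$

*The term in $T$.* Take $I=\{3\}$, $x_3=(\frac12,-\frac12)$ and $\chi=1/(16\sqrt T)$. Consider the two instances $f_i=x_i^\top\vartheta$ with $\vartheta=(\frac18\pm\chi,\frac18\mp\chi)$. They have $\delta=\delta'=0$ and opposite optimal actions in context $3$.

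Their Bernoulli means lie in $[\frac14,\frac34]$ and differ by at most $2\chi$. By the chain rule, the KL divergence between the laws of the data is at most $T\cdot\frac{16}3(2\chi)^2=\frac1{12}$. Pinsker's inequality bounds the total variation distance by $\frac12$. Hence $\mathbb E\,\mathrm{err}\ge\frac14$ on one of the two instances, and (12) gives $cT^{-(1+q)/2}$.

*The term in $\bar\delta$.* Suppose $\bar\delta>0$. Take $|I|=2T$, $x_i=0$ on $I$, and $f_1=f_2=\frac18$. On $I$, let $f_i=\pm\chi$ with independent uniform signs.

Then $Q_\theta=\phi^\top\omega_\theta^0+\Delta$ for some $\omega_\theta^0$, where $\Delta=\gamma af_i\mathbf 1\{i\in I\}$. The Bellman equation gives
$$\|b_\theta-G_\theta\omega_\theta^0\|=\big\|\mathbb E[\phi\,(\Delta(s,a)-\gamma\Delta(s',a'))]\big\|\le2\chi w.$$
Hence the critic error is at most $(1+2/\lambda_c)\chi w$. The compatible weight $\gamma(\frac18,\frac18)$ has actor error at most $\chi w^{1/p}$. Both errors are at most $C\chi^{(p+q)/p}$. They are therefore at most $\bar\delta$ when $\chi=c'\bar\delta^{p/(p+q)}$ with $c'$ small.

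The learner observes transitions out of at most $T$ contexts in $I$. Given its data, the remaining signs are still uniform. Averaged over the signs, $\mathbb E\,\mathrm{err}\ge\frac14$, so the same holds for some fixed choice of signs. Now (12) gives $c\,\bar\delta^{p(1+q)/(p+q)}$.

The larger of the two lower bounds is at least half their sum. ∎

**Proof of Proposition 1.** Take $I=\emptyset$, $w=0$ and $f_1=f_2=\frac18$. Then $\delta=\delta'=0$. Every gap is $0$ or $\gamma/4$, so every margin exponent holds.

Let $\mathsf p(\theta)$ be the sum, over contexts $1$ and $2$, of the probability of action $-1$. Then $\|\nabla\log\mathsf p\|\le2$. At every state, $\mathbb E_{a\sim\pi_\theta}\|\psi_\theta(s,a)\|\le4\mathsf p(\theta)$.

The algorithm of [S] has a bounded critic and a preconditioner of norm at most $1/\lambda$. Its steps therefore satisfy $\|\theta_{t+1}-\theta_t\|\le C\beta_t\|\psi_{\theta_t}(s_t,a_t)\|$, and they are bounded. Thus

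$$\mathbb E\Big[\frac1{\mathsf p(\theta_{t+1})}\,\Big|\,\theta_t\Big]\le\frac{1+C\beta_t\,\mathbb E[\|\psi_{\theta_t}(s_t,a_t)\|\mid\theta_t]}{\mathsf p(\theta_t)}\le\frac1{\mathsf p(\theta_t)}+C\beta_t.$$

Summing gives $\mathbb E[1/\mathsf p(\theta_T)]\le C\sqrt T$. Jensen's inequality then gives $\mathbb E\,\mathsf p(\theta_T)\ge c/\sqrt T$. By (1), $V^*-V(\theta)\ge\gamma\,\mathsf p(\theta)/16$, which completes the proof. ∎
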